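\documentclass[letterpaper,11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\istar}{i_\star}
\newcommand{\jstar}{j_\star}
\newcommand{\eps}{\varepsilon}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\Hone}{\mathbf{H}_1}
\newcommand{\Screen}{\textnormal{\textsc{Screen}}}

\title{Pure Exploration in Matrix Games:\\ A Short Proof via a Tournament of Rows \& Columns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of locating the pure strategy Nash equilibrium (PSNE) of a zero-sum game $A\in[-1,1]^{n\times m}$ from noisy samples of its entries. Maiti, Boczar, Jamieson and Ratliff proved that $O\big(\Hone\log\frac{nm\log\Hone}{\delta}\log(nm)\big)$ samples suffice with probability $1-\delta$, where $\Hone$ sums the inverse squared gaps along the row and the column of the PSNE. We give a short, self-contained proof of their theorem. It uses a single subroutine, a tournament between the rows and the columns, and needs no tail bound beyond those of Markov and Chebyshev. The proof also improves the bound to $O\big(\Hone\log\frac{\log\Hone}{\delta}\big)$ and requires only that the noise have bounded variance.
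\end{abstract}

\section{INTRODUCTION}

In a pure exploration problem, a learner chooses noisy measurements one at a time until it can name the best of several options with confidence. In stochastic bandits the quality of an option is a single unknown mean. In dueling bandits, and more generally in matrix games, it also depends on what the option is played against.

For example, suppose that a mail provider picks one of two filters and a spammer picks one of two templates. Let $A=[0.7,\,0.8;\ 0.6,\,0.9]$, where $A_{i,j}$ is the chance that filter $i$ catches template $j$. The first filter guarantees the provider a rate of $0.7$, and the first template holds the provider to that rate. Neither side gains by moving away from $(1,1)$. An analyst who does not know $A$ has to find this out by running test messages through the filters.

In general, $(\istar,\jstar)$ is a \emph{pure strategy Nash equilibrium} (PSNE) of $A$, with \emph{value} $v=A_{\istar,\jstar}$, if
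\begin{equation}\label{eq:psne}
A_{i,\jstar}\;\le\; v\;\le\; A_{\istar,j}\qquad\text{for all rows $i$ and all columns $j$.}
\end{equation}
Maiti et al.~\cite{maiti} showed that the cost of finding it can be bounded in terms of row $\istar$ and column $\jstar$ alone. This paper gives a simpler proof of that fact.

\subsection{Problem Setting}

\textbf{Matrix Games.} The matrix $A\in[-1,1]^{n\times m}$ is unknown. A sample of entry $(i,j)$ equals $A_{i,j}+\eta$, where the noise $\eta$ is drawn afresh each time, has mean zero and has variance at most $1$. This includes the $1$-sub-Gaussian noise of~\cite{maiti}. Given $\delta\in(0,1)$, the learner should stop after few samples and return the PSNE with probability at least $1-\delta$.

The \emph{gaps} of a PSNE are the numbers $v-A_{i,\jstar}$ for $i\ne\istar$ and $A_{\istar,j}-v$ for $j\ne\jstar$. We list them as $\Delta_1,\dots,\Delta_{n+m-2}\in[0,2]$. The PSNE is \emph{strict} if all its gaps are positive, and in that case we put
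\[
\Hone=\sum_{k=1}^{n+m-2}\frac{1}{\Delta_k^2}.
\]
Logarithms are natural. In sample complexity bounds, $\log\Hone$ stands for $\max\{1,\log\Hone\}$, so that the bounds make sense when $\Hone$ is small.

\textbf{Dueling Bandits.} Here there are $K$ arms, and arm $i$ wins a duel against arm $j$ with an unknown probability $\mathbf P_{i,j}=1-\mathbf P_{j,i}$. The learner chooses duels in order to find the \emph{Condorcet winner}, an arm $\istar$ with $\mathbf P_{\istar,j}>1/2$ for every $j\neq\istar$.

\subsection{Contributions}

Theorem~1 of~\cite{maiti} states that, with probability $1-\delta$, a strict PSNE can be found with
\begin{equation}\label{eq:old}
c_0\cdot\Hone\cdot\log\Big(\frac{nm\log\Hone}{\delta}\Big)\cdot\log(nm)
\end{equation}
samples, for an absolute constant $c_0$. The original proof has four layers. A median-of-means routine estimates a quantile of each row or column. A halving algorithm uses these quantiles and a guess of $\Hone$ to produce a candidate. A verifier, which calls a best-arm algorithm as a black box, tests the candidate. An outer loop restarts the process with larger and larger guesses.

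Our proof has two layers: a tournament played against a threshold, and a bisection on that threshold. Each row and column in the tournament carries a weight and drops out when its weight becomes large. The product of all the weights grows with every match, which bounds the cost. For a suitable threshold, the weights of $\istar$ and $\jstar$ do not grow in expectation while many competitors remain, which gives correctness. There is no quantile estimation, no guess of $\Hone$, no verifier and no outside result about bandits.

Because the probabilistic argument follows just one row and one column, it takes no union bound over the matrix. Both occurrences of $nm$ therefore disappear from~\eqref{eq:old} (Theorem~\ref{thm:main}). This is progress on the question about optimal logarithmic factors raised in~\cite{maiti}.

\subsection{Related Work}

\textbf{Matrix games.} Zhou et al.~\cite{zhou} introduced the problem and gave a lower bound of order $\Hone\log(1/\delta)$. The closest work to ours is~\cite{maiti}, which contains the only earlier proof of~\eqref{eq:old} that we know of. We keep its guiding observation: while many rows remain, most of them lie well below $v$ in column $\jstar$, and random sampling will reveal this. Ito et al.~\cite{ito} identify the PSNE by letting two copies of Tsallis-INF play each other. Their bound can exceed~\eqref{eq:old} by about the square root of the number of actions.

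Without noise, a staircase walk through the matrix compares $v$ with a given threshold in $O(n+m)$ queries. Dallant et al.~\cite[Lemma~3 and Observation~4]{dallant} use this walk to search for the value of a saddlepoint. Our tournament is a randomized, noise-tolerant version of it.

\textbf{Stochastic Multi-Armed Bandits.} Best-arm identification is the case $m=1$. There, Karnin et al.~\cite{karnin} and Jamieson et al.~\cite{jamieson} obtained the bound that Theorem~\ref{thm:main} extends to matrices, and~\cite{jamieson} shows that the iterated logarithm cannot be removed even for two arms. Finer bounds involve the entropy of the gaps~\cite{chen,yao}. Our schedule of accuracies and confidence levels follows~\cite{karnin}. Elimination steps that promise only that a constant fraction of the survivors are nearly optimal appear in~\cite{chen}. Random-walk arguments have been used to avoid union bounds in noisy computation~\cite{feige} and in streaming bandits~\cite{assadi}. The weights we use are test supermartingales, a standard tool of sequential analysis~\cite{ramdas}.

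\textbf{Dueling Bandits.} Scoring arms by their wins and losses is the idea behind the Winner Stays algorithm of Chen and Frazier~\cite{frazier}. Wang and Ding~\cite{wang} use knockout tournaments to get a bound that is linear in $K$ and governed by the smallest gap. Saad et al.~\cite{saad} show that, when a Condorcet winner is promised, duels among the other arms can bring the cost far below $\Hone$ on some instances. Like~\cite{maiti}, they combine quantile estimation, certification and doubling. We do not recover their refined bounds.

\section{A SIMPLE FIXED CONFIDENCE ALGORITHM}

We prove the following theorem.

\begin{theorem}\label{thm:main}
Let $A\in[-1,1]^{n\times m}$, with $nm\geq 2$, have a strict PSNE $(\istar,\jstar)$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm~\ref{alg:main} returns $(\istar,\jstar)$ after at most
\begin{equation}\label{eq:new}
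c\sum_{k=1}^{n+m-2}\frac{1}{\Delta_k^2}\log\Big(\frac{\log(8/\Delta_k)}{\delta}\Big)
\end{equation}
samples, where $c$ is an absolute constant. In particular, the bound~\eqref{eq:old} holds with $c_0=4c$.
\end{theorem}

Section~\ref{sec:screen} analyzes the tournament, which takes a guess of $v$ as its threshold. Section~\ref{sec:main} refines the guess by bisection and completes the proof. Sections~\ref{sec:check} and~\ref{sec:dueling} record two consequences.

\subsection{A tournament with a guess of $v$}\label{sec:screen}

Fix a threshold $\theta$. In a \emph{match} between row $i$ and column $j$ we estimate $A_{i,j}$. The row wins if the estimate is at least $\theta$, and the column wins otherwise. Suppose that $\theta$ is a little below $v$. By~\eqref{eq:psne}, row $\istar$ then tends to beat every column, and column $\jstar$ tends to beat every row whose gap is not small. Now let those who lose too often drop out. Row $\istar$ should last to the end, and column $\jstar$ should last until most of the remaining rows have small gaps. Algorithm~\ref{alg:screen} makes this precise.

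\begin{algorithm}[ht]
\caption{$\Screen(A,\calX,\calY,\theta,\eps,\delta)$}\label{alg:screen}
\begin{algorithmic}[1]
\STATE Give weight $1$ to each row in $\calX$ and each column in $\calY$. A row or column is \emph{active} while its weight is less than $1/\delta$.
\WHILE{there are both an active row and an active column}
\STATE Let $j$ be the first active column and let $i$ be a uniformly random active row.
\STATE Let $\bar A$ be the average of $\lceil 16/\eps^2\rceil$ fresh samples of entry $(i,j)$.
\STATE If $\bar A\ge\theta$ (the row wins), multiply the weight of row $i$ by $\frac34$ and that of column $j$ by $\frac32$.
\STATE If $\bar A<\theta$ (the column wins), multiply the weight of row $i$ by $4$ and that of column $j$ by $\frac13$.
\ENDWHILE
\STATE \textbf{return} the set $S$ of active rows.
\end{algorithmic}
\end{algorithm}

Throughout this subsection $\eps,\delta\in(0,1)$. An inactive row or column never plays again, so it stays inactive. We begin with the cost of the tournament.

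\begin{lemma}\label{lem:cost}
$\Screen$ always stops after at most $153\,(|\calX|+|\calY|)\,\eps^{-2}\log(4/\delta)$ samples.
\end{lemma}

\begin{proof}
Each match multiplies the product of all the weights by $\frac34\cdot\frac32=\frac98$ or by $4\cdot\frac13>\frac98$. Every weight stays below $4/\delta$. After $T$ matches we therefore have $(9/8)^T\le(4/\delta)^{|\calX|+|\calY|}$, and so $T\le 9(|\calX|+|\calY|)\log(4/\delta)$. A match takes at most $17/\eps^2$ samples.
\end{proof}

The next lemma describes the output. It says that $\istar$ survives a low threshold, and that the number of survivors is controlled by column $\jstar$ alone.

\begin{lemma}\label{lem:screen}
Let $(\istar,\jstar)\in\calX\times\calY$ be a PSNE of $A$ with value $v$, and let $U=\{i\in\calX: A_{i,\jstar}>\theta-\eps\}$. With probability at least $1-2\delta$, the output $S$ of $\Screen$ has both of the following properties.
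\begin{enumerate}[label=\textnormal{(\alph*)},itemsep=0pt,topsep=3pt]
\item If $\theta\le v-\eps$, then $\istar\in S$.
\item Either $S=\emptyset$ or $|S|<2|U|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given the past and the pair $(i,j)$ that plays a match, Chebyshev's inequality shows that $|\bar A-A_{i,j}|<\eps$ with probability at least $\frac{15}{16}$.

(a) Suppose that $\theta\le v-\eps$. Every entry of row $\istar$ is at least $\theta+\eps$, so this row wins each of its matches with conditional probability at least $\frac{15}{16}$. The factor applied to its weight has conditional expectation at most
\[
\tfrac{15}{16}\cdot\tfrac34+\tfrac1{16}\cdot 4=\tfrac{61}{64}<1 .
\]
The number of matches is bounded by Lemma~\ref{lem:cost}, so the final weight of row $\istar$ has expectation at most $1$. By Markov's inequality, it is $1/\delta$ or more with probability at most $\delta$.

(b) Call a match \emph{crowded} if at least $2|U|$ rows are active when it begins. If column $\jstar$ plays a crowded match, then with probability at least $\frac12$ its random opponent $i$ lies outside $U$, that is, $A_{i,\jstar}\le\theta-\eps$. The column therefore wins with conditional probability at least $\frac12\cdot\frac{15}{16}=\frac{15}{32}$. The factor applied to its weight has conditional expectation at most
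\[
\tfrac{15}{32}\cdot\tfrac13+\tfrac{17}{32}\cdot\tfrac32=\tfrac{61}{64}<1 .
\]
Hence the product $W$ of the factors applied to column $\jstar$ in crowded matches has $\mathbb E[W]\le1$.

Suppose that (b) fails. Since $|S|\ge2|U|$, every match was crowded, so $W$ is the final weight of column $\jstar$. Since $S\ne\emptyset$, the loop ended with no active column, so $W\ge1/\delta$. By Markov's inequality, this has probability at most $\delta$.
\end{proof}

\subsection{Finding the PSNE when $v$ is unknown}\label{sec:main}

Algorithm~\ref{alg:main} maintains an estimate $\widehat v_t$ of $v$ and runs three tournaments in each round. The first prunes the rows, the second prunes the columns, and the third improves the estimate. The second is played on $-A^\top$, which we sample by negating samples of $A$. This matrix has the PSNE $(\jstar,\istar)$, with value $-v$ and the same gaps.

\begin{algorithm}[ht]
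\caption{Finding the PSNE of $A$ with confidence $1-\delta$}\label{alg:main}
\begin{algorithmic}[1]
\STATE $\calX_1\gets[n]$, $\calY_1\gets[m]$, $\widehat v_1\gets0$
\FOR{$t=1,2,\ldots$}
\STATE If $|\calX_t\times\calY_t|\le1$, \textbf{return} its element (or report failure if it is empty).
\STATE $\eps_t\gets\frac12\big(\frac34\big)^{t-1}$ and $\delta_t\gets\frac{\delta}{10t^2}$
\STATE $\calX_{t+1}\gets\Screen(A,\ \calX_t,\ \calY_t,\ \widehat v_t-3\eps_t,\ \eps_t,\ \delta_t)$
\STATE $\calY_{t+1}\gets\Screen(-A^\top,\ \calY_t,\ \calX_t,\ -\widehat v_t-3\eps_t,\ \eps_t,\ \delta_t)$
\STATE $S_t\gets\Screen(A,\ \calX_t,\ \calY_t,\ \widehat v_t,\ \eps_t,\ \delta_t)$
\STATE $\widehat v_{t+1}\gets\widehat v_t-\eps_t/2$ if $S_t=\emptyset$, and $\widehat v_{t+1}\gets\widehat v_t+\eps_t/2$ otherwise
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:inv}
Fix a PSNE $(\istar,\jstar)$ of $A$, strict or not, and let $N_t=|\{k:\Delta_k<8\eps_t\}|$. With probability at least $1-\delta$, every round $t$ that Algorithm~\ref{alg:main} reaches satisfies
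\begin{equation}\label{eq:inv}
(\istar,\jstar)\in\calX_t\times\calY_t,\qquad |\calX_t|+|\calY_t|\le2+2N_t,\qquad|\widehat v_t-v|\le2\eps_t .
\end{equation}
\end{lemma}

\begin{proof}
For $t=1$ we have $N_1=n+m-2$ and $2\eps_1=1$, so~\eqref{eq:inv} holds. Condition on a history in which~\eqref{eq:inv} holds in round $t$ and the algorithm does not stop there. With probability at least $1-6\delta_t$, all three calls of the round have properties (a) and (b) of Lemma~\ref{lem:screen}. We show that~\eqref{eq:inv} then holds in round $t+1$. This suffices, because $\sum_t6\delta_t=\pi^2\delta/10<\delta$.

The threshold of the first call lies in $[v-5\eps_t,\,v-\eps_t]$. Property (a) gives $\istar\in\calX_{t+1}$, and then (b) gives
\[
|\calX_{t+1}|\le2|U|-1=1+2\,|U\setminus\{\istar\}| .
\]
Every $i\in U$ has $v-A_{i,\jstar}<6\eps_t=8\eps_{t+1}$. So $|\calX_{t+1}|$ is at most one plus twice the number of rows $i\ne\istar$ with gap below $8\eps_{t+1}$. The same argument for $-A^\top$ gives $\jstar\in\calY_{t+1}$ and the corresponding bound for columns. Adding the two bounds, $|\calX_{t+1}|+|\calY_{t+1}|\le2+2N_{t+1}$.

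Now consider the third call. If $S_t=\emptyset$, then (a) forces $v<\widehat v_t+\eps_t$, so $v\in[\widehat v_t-2\eps_t,\,\widehat v_t+\eps_t]$. If $S_t\neq\emptyset$, then (b) forces $U\ne\emptyset$. Any $i\in U$ has $v\ge A_{i,\jstar}>\widehat v_t-\eps_t$, so $v\in[\widehat v_t-\eps_t,\,\widehat v_t+2\eps_t]$. In both cases the interval has midpoint $\widehat v_{t+1}$ and radius $\frac32\eps_t=2\eps_{t+1}$.
\end{proof}

It remains to add up the costs of the rounds.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Lemma~\ref{lem:inv}. By~\eqref{eq:inv}, the algorithm stops in any round with $N_t=0$, and it can only return $(\istar,\jstar)$. The gaps are positive, so it does stop. A round that takes samples has $N_t\ge1$, and hence $|\calX_t|+|\calY_t|\le4N_t$. Let $t_k$ be the largest $t$ with $\Delta_k<8\eps_t$. By Lemma~\ref{lem:cost}, the number of samples is at most $3\cdot153\cdot4$ times
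\[
\sum_{t\ge1}\frac{N_t}{\eps_t^2}\log\frac{40t^2}{\delta}
\;=\;\sum_k\sum_{t=1}^{t_k}\frac1{\eps_t^2}\log\frac{40t^2}{\delta}
\;\le\;\sum_k\frac{16}{7}\cdot\frac{64}{\Delta_k^2}\log\frac{40t_k^2}{\delta}.
\]
The inequality holds because $\eps_t^{-2}$ grows geometrically with ratio $\frac{16}{9}$ and $\eps_{t_k}>\Delta_k/8$. The latter fact also gives $(4/3)^{t_k}<8/\Delta_k$, so $t_k\le4\log(8/\Delta_k)$. Since $\log(8/\Delta_k)\ge\log4>1$, the constants inside the logarithm can be absorbed into $c$. This proves~\eqref{eq:new}.

Finally, let $L=\max\{1,\log\Hone\}$. From $\Delta_k^{-2}\le\Hone$ we get $\log(8/\Delta_k)\le3L$, so~\eqref{eq:new} is at most $c\,\Hone\log(3L/\delta)$. As $nm\ge2$, we have $\log(3L/\delta)\le2\log(nmL/\delta)$ and $1\le2\log(nm)$. This gives~\eqref{eq:old} with $c_0=4c$.
\end{proof}

\subsection{Matrices that may have no PSNE}\label{sec:check}

Theorem~\ref{thm:main}, like the theorem of~\cite{maiti}, assumes a strict PSNE. One may also want protection against wrong answers on other matrices. As in~\cite{maiti}, it is enough to check the row and the column of the answer, and Algorithm~\ref{alg:main} can do this itself.

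\begin{corollary}
Some algorithm satisfies Theorem~\ref{thm:main}, with a larger $c$, and on every $A\in[-1,1]^{n\times m}$ has probability at most $\delta$ of returning an entry that is not a PSNE.
\end{corollary}

\begin{proof}
Run Algorithm~\ref{alg:main} three times with parameter $\delta/3$. The first run is on $A$. If it returns $(\widehat i,\widehat j)$, the other two are on column $\widehat j$, as an $n\times1$ matrix, and on row $\widehat i$, as a $1\times m$ matrix. Return $(\widehat i,\widehat j)$ only if all three runs name this entry.

A strict PSNE of $A$ is a strict PSNE of its own column and of its own row, and its gaps are split between the two. So the first claim follows from Theorem~\ref{thm:main}. If $(\widehat i,\widehat j)$ is not a PSNE of $A$, then it is not a maximum of its column or not a minimum of its row. That column or row then has a PSNE at another entry. By Lemma~\ref{lem:inv}, with probability at least $1-\delta/3$ the corresponding run never discards that entry, and so does not return $(\widehat i,\widehat j)$.
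\end{proof}

\subsection{Dueling Bandits}\label{sec:dueling}

A duel between arms $i$ and $j$ is a sample of $\mathbf P_{i,j}$ with variance at most $\frac14$. If $\istar$ is the Condorcet winner, then $(\istar,\istar)$ is a strict PSNE of $\mathbf P$, and each number $d_j=\mathbf P_{\istar,j}-\frac12$ with $j\ne\istar$ occurs once as a row gap and once as a column gap. By Theorem~\ref{thm:main}, with probability at least $1-\delta$ the winner is found after $O\big(\sum_{j\ne\istar}d_j^{-2}\log\frac{\log(8/d_j)}{\delta}\big)$ duels. No transitivity assumption is needed.

\section{CONCLUSION}

We proved the theorem of Maiti et al.~\cite{maiti} with one tournament and a bisection, and in doing so extended the best-arm bound of~\cite{karnin,jamieson} to matrix games. Our constants were chosen to keep the arithmetic short, and we have not evaluated the algorithm empirically. Two questions are natural. Do the gap-entropy bounds for stochastic bandits~\cite{chen,yao} have an analogue for matrices? And can a tournament of this kind exploit the entries outside the row and the column of the PSNE, as the algorithm of~\cite{saad} does for dueling bandits?

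\end{document}
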